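# Bounded Iterates of the Hybrid HS–FR Conjugate Gradient Method Converge for Almost Every Linear Perturbation: the Critical Hölder Exponent Is 1 − 1/(2n)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Djordjevic combined the Hestenes–Stiefel and Fletcher–Reeves methods with Powell's restart. She proved that $\liminf\|g_k\|=0$ when the level set is bounded, the gradient is Lipschitz and the strong Wolfe constant satisfies $\sigma<5/11$. We obtain this conclusion for bounded iterates, every $C^1$ function and every $\sigma<1$.

Our main theorem concerns the iterates themselves. If the gradient of $f:\mathbb R^n\to\mathbb R$ is locally Hölder with exponent $\nu>1-\frac1{2n}$, then for almost every vector $a$, every bounded sequence generated on $f(x)-a^Tx$ converges to a single stationary point. For $\nu=1$ and almost every $a$, the convergence is R-linear. For every $n$ and every $\nu<1-\frac1{2n}$, convergence can fail for an open set of vectors $a$. The endpoint exponent is left open.

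**Keywords:** Conjugate gradient method; Powell restart; Convergence of iterates; Hölder gradient; Generic property.

**2010 Mathematics Subject Classification:** 90C30, 65K05.

## 1. Introduction

This paper deals with the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is continuously differentiable and need not be convex. With $g_k=\nabla f(x_k)$, a conjugate gradient method has the form

$$x_{k+1}=x_k+t_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{1.2}$$

where $t_k>0$. We write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $G_k=\|g_k\|^2$. The parameters of Hestenes and Stiefel [12] and of Fletcher and Reeves [9] are

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{FR}=\frac{G_{k+1}}{G_k}.\tag{1.3}$$

The classical nonconvex theory, surveyed in [11], assumes a Lipschitz gradient and concludes that $\liminf\|g_k\|=0$. Al-Baali [2] proved this for the FR method. Gilbert and Nocedal [10] proved it for the nonnegative HS method, given sufficient descent and a bounded level set. The unmodified HS method can fail, as Powell [15] showed. Diao [6] recently gave an example with unbounded iterates for arbitrary Wolfe constants.

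Powell [14] proposed to restart whenever two successive gradients are far from orthogonal. Dai and Yuan [5] studied the convergence of the resulting Beale–Powell algorithm, and Andrei [3] used the same test together with a convex combination of two parameters. The work closest to ours is that of Djordjevic [7], who followed this approach for the two parameters (1.3). Theorem 4.1 of [7] states that her method, called HHSFR, satisfies $\liminf\|g_k\|=0$ if the level set is bounded, the gradient is Lipschitz and $\sigma<5/11$.

Such a theorem provides one stationary accumulation point. Results on the whole sequence usually ask for more. Absil, Mahony and Andrews [1] treat Wolfe steps for analytic functions under an angle condition. Local rates are commonly derived for $C^2$ functions under the equivalent conditions discussed by Rebjock and Boumal [16]. Neumaier, Kimiaei and Azmi [13] designed a conjugate gradient method with its own line search, which converges linearly when the limit is a strong local minimizer.

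We leave HHSFR unchanged, and we assume neither an angle condition nor second derivatives. In the manner of Spingarn and Rockafellar [17], we consider the linear perturbations

$$f_a(x)=f(x)-a^Tx,\qquad a\in\mathbb R^n.\tag{1.4}$$

For arbitrary strong Wolfe constants $0<\delta<\sigma<1$ we prove the following.

1. If $f$ is $C^1$ and the iterates are bounded, then $\liminf\|g_k\|=0$ (Theorems 3.1 and 4.1). This contains the theorem of [7].
2. If $\nabla f$ is locally Hölder with exponent $\nu>1-\frac1{2n}$, then for almost every $a$ every bounded sequence generated on $f_a$ converges. With the Lipschitz gradient assumed in [7], it converges R-linearly for almost every $a$ (Theorem 4.2). The limit is stationary, but need not be a minimizer.
3. The number $1-\frac1{2n}$ cannot be lowered in any dimension (Theorem 5.1).
4. "Almost every" cannot be replaced by "every". For a $C^\infty$ function on $\mathbb R^2$ with bounded level sets, HHSFR can have a nonstationary accumulation point (Theorem 5.2).

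The first two statements hold for every method (1.2) with Powell's restart, nonnegative parameters, sufficient descent and standard Wolfe steps.

## 2. Convex Combination

The parameter of [7] is

$$\beta_k^{hyb}=(1-\theta_k)\beta_k^{HS}+\theta_k\beta_k^{FR}.\tag{2.1}$$

If $\beta_k^{FR}=\beta_k^{HS}$, then $\theta_k=0$. Otherwise $\theta_k$ is the point of $[0,1]$ nearest to

$$\theta_k^{NT}=\frac{-s_k^Tg_{k+1}}{(\beta_k^{FR}-\beta_k^{HS})\,d_k^Ty_k}.\tag{2.2}$$

Substituting $\theta_k^{NT}$ itself into (2.1) gives a parameter of Dai and Liao [4],

$$\beta_k^{DL}=\beta_k^{HS}-\frac{s_k^Tg_{k+1}}{d_k^Ty_k}.$$

So $\beta_k^{hyb}$ is the projection of $\beta_k^{DL}$ onto the interval with ends $\beta_k^{HS}$ and $\beta_k^{FR}$. In particular,

$$\beta_k^{DL}\le\beta_k^{HS}\quad\Longrightarrow\quad\beta_k^{hyb}\le\beta_k^{HS}.\tag{2.3}$$

Fix $0<\delta<\sigma<1$. The strong Wolfe conditions are

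$$f(x_{k+1})-f(x_k)\le\delta\,g_k^Ts_k,\tag{2.4}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{2.5}$$

In the standard Wolfe conditions, (2.5) is weakened to

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{2.6}$$

Section 3 recalls the algorithm and derives sufficient descent from (2.3). Section 4 contains the convergence theorems, and Section 5 the examples that delimit them.

## 3. The Hybrid Conjugate Gradient Algorithm

**HHSFR method** ([7], with stopping tolerance zero)

*Step 1.* Choose $x_0$, and put $d_0=-g_0$ and $k=0$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* Take any $t_k>0$ that satisfies (2.4) and (2.5), and put $x_{k+1}=x_k+t_kd_k$.

*Step 4.* If Powell's test

$$|g_{k+1}^Tg_k|\ge0.2\,G_{k+1}\tag{3.1}$$

holds, put $\beta_k=0$. Otherwise put $\beta_k=\beta_k^{hyb}$.

*Step 5.* Put $d_{k+1}=-g_{k+1}+\beta_kd_k$, increase $k$ by one and return to Step 2.

A run that stops has found a stationary point. From now on we therefore suppose that $g_k\ne0$ for all $k$.

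**Theorem 3.1.** *For all $0<\delta<\sigma<1$, the HHSFR method satisfies $\beta_k\ge0$ and*

$$g_k^Td_k\le-c\,G_k\quad\text{for all }k,\tag{3.2}$$

*where $c=(1-0.2\sigma)/(1+\sigma)$.*

**Proof.** We use induction. Inequality (3.2) is clear for $k=0$ and after a restart. Suppose that it holds for $k$ and that (3.1) fails. Then $0.8G_{k+1}<g_{k+1}^Ty_k<1.2G_{k+1}$, and $d_k^Ty_k>0$ by (2.5). Both parameters (1.3) are positive, and hence so is $\beta_k$.

If $g_{k+1}^Td_k\le0$, then $g_{k+1}^Td_{k+1}\le-G_{k+1}$.

Otherwise $l=g_{k+1}^Td_k/|g_k^Td_k|$ lies in $(0,\sigma]$, and $\beta_k\le\beta_k^{HS}$ by (2.3). It follows that

$$g_{k+1}^Td_{k+1}\le-G_{k+1}+\frac{l}{1+l}\,g_{k+1}^Ty_k\le-\Big(1-\frac{1.2\sigma}{1+\sigma}\Big)G_{k+1}=-cG_{k+1}.\qquad\blacksquare$$

Our analysis uses only the following properties of the method.

**Definition 3.1.** A sequence of the form (1.2) is *admissible* for $f$ if

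- all $\beta_k\ge0$, and $\beta_k=0$ whenever (3.1) holds;
- (3.2) holds for some $c>0$;
- the steps satisfy (2.4) and (2.6).

We call $k+1$ a *restart index* if (3.1) holds.

Every HHSFR sequence is admissible by Theorem 3.1. One may also take arbitrary $\theta_k\in[0,1]$ in (2.1), provided that $\beta_k$ is reset to zero whenever the new direction would violate (3.2) for a fixed $c\in(0,1]$.

If $k+1$ is not a restart index, then

$$g_{k+1}^Ty_k>0,\qquad \|y_k\|^2\ge G_k+0.6\,G_{k+1}.\tag{3.3}$$

## 4. Convergence Analysis

Let $f$ be continuously differentiable on an open set $U\subset\mathbb R^n$. Stationary points are understood to lie in $U$. We refer to two assumptions.

**(i)** The iterates lie in a compact subset of $U$.

**(ii)** $\nabla f$ is locally Hölder continuous on $U$, with exponent $\nu\in(0,1]$.

The hypotheses of [7] give (i), and (ii) with $\nu=1$.

The first lemma says that the path is almost straight as long as the gradient stays away from zero. Inequality (4.3), and the idea of opposing a slow change of direction to boundedness, are due to Gilbert and Nocedal [10].

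**Lemma 4.1.** *Let $\{x_k\}$ be admissible and satisfy (i). For every $\varepsilon>0$ there are $\lambda>0$ and $k_\varepsilon$ with the following property. If $k_\varepsilon\le i<j$ and $\|g_k\|\ge\varepsilon$ for all $i<k<j$, then $\|s_k\|\ge\lambda$ for $i<k<j-1$, and*

$$\sum_{k=i}^{j-1}\|s_k\|\le2\|x_j-x_i\|.\tag{4.1}$$

**Proof.** Put $u_k=d_k/\|d_k\|$ and $\gamma_k=-g_k^Tu_k>0$. By (i), (2.4) and (2.6),

$$\sum_k\gamma_k\|s_k\|<\infty,\qquad\|y_k\|\ge(1-\sigma)\gamma_k.\tag{4.2}$$

The gradient is uniformly continuous on the compact set in (i). So for each $\varepsilon>0$ there is $\lambda(\varepsilon)>0$ such that $\|y_k\|\ge\varepsilon$ implies $\|s_k\|\ge\lambda(\varepsilon)$. Together with (4.2), this gives $\gamma_k\to0$.

At a restart index $\gamma_k=\|g_k\|$. Hence, if $i$ is large, no $k$ with $i<k<j$ is a restart index. For $i<k<j-1$, (3.3) then gives $\|y_k\|\ge\varepsilon$, so $\|s_k\|\ge\lambda:=\lambda(\varepsilon)$.

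We have $u_k=\omega u_{k-1}-g_k/\|d_k\|$ with $\omega\ge0$. Taking norms gives $|1-\omega|\le\|g_k\|/\|d_k\|$. Using (3.2), we obtain

$$\|u_k-u_{k-1}\|\le\frac{2\|g_k\|}{\|d_k\|}\le\frac{2\gamma_k}{c\|g_k\|}.\tag{4.3}$$

Therefore

$$\sum_{k=i+1}^{j-1}\|u_k-u_{k-1}\|\le\frac2{c\varepsilon}\Big(\frac1\lambda\sum_{k>i}\gamma_k\|s_k\|+\sup_{k>i}\gamma_k\Big).$$

The right side is at most $1$ for large $i$. Then $u_i^Tu_k\ge\frac12$ for $i\le k<j$. Summing $u_i^Ts_k\ge\frac12\|s_k\|$ proves (4.1). $\blacksquare$

**Theorem 4.1.** *Let $f$ be $C^1$ on $U$, and let $\{x_k\}$ be admissible and satisfy (i). Then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*If, in addition, $f$ takes different values at different stationary points, then $\{x_k\}$ converges to a stationary point.*

**Proof.** Suppose that $\|g_k\|\ge\varepsilon$ for all large $k$. For a fixed large $i$ and all $j>i$, Lemma 4.1 gives $(j-i-2)\lambda\le2\|x_j-x_i\|$. This contradicts (i), and the first assertion follows.

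Thus there is a stationary accumulation point $\bar x$. Since $f(x_k)$ decreases, $f$ has the same value at all accumulation points. Under the additional hypothesis, $\bar x$ is the only stationary one.

Fix $\rho>0$. By compactness there is $\varepsilon>0$ such that $\|g_k\|\ge\varepsilon$ for all large $k$ with $\|x_k-\bar x\|>\rho$. The sequence visits the closed ball of radius $\rho$ about $\bar x$ infinitely often. If $i<j$ are consecutive visits and $i$ is large, (4.1) gives

$$\|x_k-\bar x\|\le\rho+2\|x_j-x_i\|\le5\rho,\qquad i\le k\le j.$$

As $\rho$ is arbitrary, $x_k\to\bar x$. $\blacksquare$

For smooth functions, it is classical that a generic perturbation separates the critical values. The next lemma proves this without second derivatives. It uses a covering argument, as in the quantitative forms of Sard's theorem [19], but counts pairs of cubes.

**Lemma 4.2.** *Let (ii) hold with $\nu>1-\frac1{2n}$. Then, for almost every $a\in\mathbb R^n$, the function $f_a$ takes different values at different stationary points.*

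**Proof.** Let $W,W'\subset U$ be disjoint closed cubes of the same size. Let $E$ be the compact set of those $a$ for which there are $x\in W$ and $x'\in W'$ with

$$\nabla f(x)=\nabla f(x')=a,\qquad f_a(x)=f_a(x').$$

Countably many pairs $W,W'$ account for all pairs of distinct points of $U$. So it suffices to show that the Lebesgue measure $|E|$ is zero.

Divide $W$ and $W'$ into cubes $S$ of side $r$, with centres $z_S$. Divide $\mathbb R^n$ into cubes $Q$ of side $r^\nu$. Below, $C$ denotes constants independent of $r$. Let $N_Q$ be the number of cubes $S$ for which $\nabla f(S)$ meets $Q$. Each set $\nabla f(S)$ has diameter at most $Cr^\nu$, so it meets a bounded number of cubes $Q$. Hence

$$\sum_QN_Q\le Cr^{-n}.\tag{4.4}$$

Let $a\in E\cap Q$, with $x\in S$ and $x'\in S'$. Since $\nabla f_a$ vanishes at $x$, we have $|f_a(z_S)-f_a(x)|\le Cr^{1+\nu}$, and likewise at $x'$. Thus

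$$|f(z_S)-f(z_{S'})-a^T(z_S-z_{S'})|\le Cr^{1+\nu}.$$

Here $\|z_S-z_{S'}\|\ge\operatorname{dist}(W,W')$. So $a$ lies in a slab of thickness $Cr^{1+\nu}$ that depends only on $S$ and $S'$.

Such a slab meets $Q$ in a set of measure at most $Cr^{n\nu+1}$, and at most $N_Q^2$ pairs $S,S'$ occur. Since $\min\{1,t\}\le\sqrt t$,

$$|E\cap Q|\le r^{n\nu}\min\{1,CrN_Q^2\}\le Cr^{n\nu+1/2}N_Q.$$

By (4.4), $|E|\le Cr^{n\nu+1/2-n}$. The exponent is positive, and we let $r\to0$. $\blacksquare$

For the rate we need a second derivative at the limit point only. It may be indefinite, and no upper bound on $\beta_k$ is required.

**Lemma 4.3.** *Let an admissible sequence converge to a stationary point $\bar x$. Suppose that $\nabla f$ is differentiable at $\bar x$ with a nonsingular derivative $H$, and let $\kappa=\|H\|\,\|H^{-1}\|$. Then there is a constant $C$, depending on the sequence, such that*

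$$\|x_k-\bar x\|\le C\exp\Big(-\frac{\delta c(1-\sigma)}{50\,\kappa}\,k\Big)\quad\text{for all }k.\tag{4.5}$$

**Proof.** Put $L=\|H\|$, $\mu=1/\|H^{-1}\|$, $e_k=x_k-\bar x$ and $F_k=f(x_k)-f(\bar x)>0$. All indices below are sufficiently large. From $g_k=He_k+o(\|e_k\|)$ we get $\|e_k\|=O(\|g_k\|)$ and

$$y_k=Hs_k+o(\|g_k\|+\|g_{k+1}\|),\qquad\|s_k\|=O(\|g_k\|+\|g_{k+1}\|).\tag{4.6}$$

Integrating the gradient from $\bar x$ to $x_k$ gives $F_k=\frac12e_k^THe_k+o(\|e_k\|^2)$. Hence

$$\mu F_k\le G_k.\tag{4.7}$$

Let $t_*=(1-\sigma)/(10L)$. Call $k$ *long* if $t_k\ge t_*$, and *short* otherwise. We claim that for short $k$,

$$g_k^Tg_{k+1}\ge(1-Lt_*)G_k-o\big(G_k+\|g_k\|\,\|g_{k+1}\|\big).\tag{4.8}$$

Write $s_k=m_ks_{k-1}-t_kg_k$, where $m_k=t_k\beta_{k-1}/t_{k-1}\ge0$. If $m_k>0$, then $k$ is not a restart index, and (3.3) gives $\|g_{k-1}\|+\|g_k\|=O(\|y_{k-1}\|)$. By (4.6), $y_{k-1}=Hs_{k-1}+o(\|y_{k-1}\|)$, and therefore

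$$y_{k-1}=Hs_{k-1}+o(\|s_{k-1}\|).$$

Also $m_k\|s_{k-1}\|\le\|s_k\|+t_*\|g_k\|=O(\|g_k\|+\|g_{k+1}\|)$. So, whether or not $m_k$ is zero,

$$y_k=m_ky_{k-1}-t_kHg_k+o(\|g_k\|+\|g_{k+1}\|).$$

Multiply by $g_k^T$. Since $m_kg_k^Ty_{k-1}\ge0$ by (3.3), we obtain (4.8).

As $1-Lt_*\ge0.9$, inequality (4.8) has three consequences.

(a) *If $k$ is short, then $G_{k+1}\ge0.8G_k$.* This follows from the Cauchy–Schwarz inequality.

(b) *Every restart index is long.* Suppose that $k$ is a short restart index. Then $s_k=-t_kg_k$, so $\|e_{k+1}\|$ and $\|g_{k+1}\|$ are $O(\|g_k\|)$. By (4.8), $g_k^Tg_{k+1}\ge(1-Lt_*-o(1))G_k>\sigma G_k$. This contradicts (2.6).

(c) *If $k$ and $k+1$ are both short, then $G_{k+1}\ge4G_k$.* By (b), the test (3.1) fails. So $0.2G_{k+1}\ge0.9G_k-o(G_k+G_{k+1})$.

Since $G_k\to0$, (c) shows that there are infinitely many long indices. Let $i<j$ be consecutive ones. By (a) and (c),

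$$G_k\le1.25\,G_j\quad(i<k\le j),\qquad G_j\ge0.4\,(j-i)\,G_{i+1}.\tag{4.9}$$

The second inequality is trivial if $j=i+1$. Otherwise it follows from $G_j\ge0.8\cdot4^{j-i-2}G_{i+1}$.

Put $\vartheta=0.4\,\delta ct_*\mu=\delta c(1-\sigma)/(25\kappa)$. By (2.4), (3.2), (4.7) and (4.9),

$$0<F_{j+1}\le F_{i+1}-\delta ct_*G_j\le\big(1-\vartheta(j-i)\big)F_{i+1}\le e^{-\vartheta(j-i)}F_{i+1}.$$

Thus $F_{i+1}=O(e^{-\vartheta i})$ along the long indices. The same chain shows that $j-i<1/\vartheta$ and $G_j\le F_{i+1}/(\delta ct_*)$. By (4.9), $G_k=O(e^{-\vartheta k})$ along all indices. Since $\|e_k\|=O(\|g_k\|)$, this proves (4.5). $\blacksquare$

We can now prove the main theorem.

**Theorem 4.2.** *Let (ii) hold with $\nu>1-\frac1{2n}$. There is a set $Z\subset\mathbb R^n$ of Lebesgue measure zero, depending only on $f$ and $U$, such that the following holds for every $a\notin Z$.*

*(a) Every sequence that is admissible for $f_a$ and satisfies (i) converges to a stationary point $\bar x$ of $f_a$. In particular, $\lim_k\|\nabla f_a(x_k)\|=0$.*

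*(b) If $\nu=1$, then $\nabla f$ has a nonsingular derivative at $\bar x$, and the R-linear estimate (4.5) holds.*

*This applies to every HHSFR sequence on $f_a$ that satisfies (i), whatever the starting point, the constants $0<\delta<\sigma<1$ and the strong Wolfe steps.*

**Proof.** Part (a) follows from Lemma 4.2 and Theorem 4.1, applied to $f_a$.

Let $\nu=1$. By Rademacher's theorem and the area formula [8, Chapter 3], a locally Lipschitz map $\Phi:U\to\mathbb R^n$ is differentiable almost everywhere, and $|\Phi(X)|\le\int_X|\det D\Phi|$ for every measurable $X\subset U$. Take $\Phi=\nabla f$, and let $X$ be the set where $D\Phi$ does not exist or is singular. Then $\nabla f(X)$ is a null set, and we add it to $Z$.

For $a\notin Z$, the equation $\nabla f(\bar x)=a$ forces $\bar x\notin X$. So Lemma 4.3 applies to $f_a$. The last assertion follows from Theorem 3.1. $\blacksquare$

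If $U=\mathbb R^n$ and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, then (i) holds automatically for every $a$. Note also that the limit satisfies $\|\nabla f(\bar x)\|=\|a\|$, and $a$ may be drawn from an arbitrarily small ball.

## 5. Sharpness of the Results

The first example uses nested balls, in the tradition of Whitney's counterexample to Sard's theorem at low smoothness [18]. We build two distant families of stationary points whose values are forced to meet. The necessary corrections are shared equally between the two families, which produces the term $1/2$ seen in Lemma 4.2.

In this section $B(z,r)$ is a closed ball and $e_1,e_2$ are coordinate vectors. We fix a $C^\infty$ function $\chi$ that equals $1$ on $B(0,\frac12)$ and vanishes outside $B(0,1)$.

**Theorem 5.1.** *Let $n\ge1$ and $0<\nu<1-\frac1{2n}$. There is $f:\mathbb R^n\to\mathbb R$, with locally $\nu$-Hölder gradient and equal to $\|x\|^2$ for large $\|x\|$, that has the following property. For every $a\in[0,1)^n$ and all $0<\delta<\sigma<1$, some HHSFR sequence on $f_a$ is bounded and does not converge.*

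**Proof.** After increasing $\nu$ slightly, we may write $\nu=A/T$ with positive even integers $A,T$. The hypothesis becomes

$$nA+T/2<nT.\tag{5.1}$$

Let $q$ be a large integer, fixed in Step 2. Put

$$J=A+T,\qquad r_k=q^{-Tk},\qquad K=nq^T,$$

so that $r_k^\nu=q^{-Ak}$ and $r_k^{1+\nu}=q^{-Jk}$. We take $q\ge10$, whence $K\ge100$. For $a\in[0,1)^n$, let $a_k$ be obtained by rounding each coordinate of $a$ down to a multiple of $q^{-Ak}$.

*Step 1. Two trees.* For each $a$ we shall define integers $m_1(a),m_2(a),\dots$ in $[-q,q]$, called digits. For $\iota\in\{0,1\}$, the *label* of $a$ at level $k$ on side $\iota$ consists of

- the vector $a_k$;
- all digits $m_i$ with $i\le Ak$;
- the digits $m_i$ with $i\le Jk$ and $i\equiv\iota\pmod2$.

A label at level $k+1$ determines the label at level $k$. So, on each side, the labels that occur form a tree.

To each label at level $k$ we attach a centre and an affine function with gradient $a_k$. Those attached to the labels of $a$ are denoted by $z_k^\iota$ and $P_k^\iota$. At level zero we take $z_0^0=0$, $z_0^1=Ke_1$ and $P_0^0=P_0^1=0$. Define

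$$V_k^\iota(a)=P_k^\iota(z_k^\iota)-a^Tz_k^\iota,\qquad D_k(a)=V_k^0(a)-V_k^1(a).$$

We shall maintain

$$|D_k(a)|\le Kq^{-Jk},\qquad\|z_{k+1}^\iota-z_k^\iota\|\le r_k/4.\tag{5.2}$$

The first inequality holds for $k=0$. The second keeps every centre within distance $1$ of its root.

Suppose that level $k$ has been constructed. By successive rounding to a nearest integer, choose the digits with indices $Jk<i\le J(k+1)$ so that

$$\Big|D_k(a)-K\sum_{Jk<h\le i}m_hq^{-h}\Big|\le\tfrac12Kq^{-i}\quad\text{for each such }i.\tag{5.3}$$

By (5.2), these digits lie in $[-q,q]$. This defines the labels at level $k+1$.

*Step 2. Counting children.* Fix a label at level $k$. A child contains $J/2$ new digits of the parity of its side, with indices in $(Jk,J(k+1)]$. It also contains $A/2$ new digits of the other parity, with indices in $(Ak,A(k+1)]$. There are at most $(2q+1)^{(A+J)/2}$ choices for these digits.

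Fix such a choice. Then $a_k$ and all $m_i$ with $i\le A(k+1)$ are known. Put $j=\lfloor A(k+1)/J\rfloor\le k$. The labels at level $j$ are now known on *both* sides. Therefore, for the vectors $a$ in question, $D_j(a)$ is given by one fixed affine function of $a$. Its gradient $z_j^1-z_j^0$ has norm at least $K/2$.

By (5.3) at level $j$, or by (5.2) if $Jj=A(k+1)$, the number $D_j(a)$ is within $Kq^{-A(k+1)}$ of a known value. So $a$ lies in a fixed slab of thickness at most $4q^{-A(k+1)}$. It also lies in a fixed cube of side $q^{-Ak}$. This leaves at most $C_nq^{(n-1)A}$ possibilities for $a_{k+1}$.

Hence the number of children is at most

$$Cq^{(n-1)A+(A+J)/2}=Cq^{nA+T/2},$$

where $C$ depends only on $n,A,T$.

On the other hand, a ball of radius $r_k/4$ contains at least $c_nq^{nT}$ points at mutual distances at least $3r_{k+1}$, with $c_n>0$. By (5.1), we can fix $q$ so large that this exceeds the number of children. In $B(z_k^\iota,r_k/4)$ we assign one such point to each child as its centre, and we reserve one further point $w_k^\iota$.

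*Step 3. The affine functions.* Define

$$P_{k+1}^\iota(x)=P_k^\iota(z_k^\iota)+a_{k+1}^T(x-z_k^\iota)-(-1)^\iota K\sum_{\substack{Jk<i\le J(k+1)\\ i\equiv\iota\ (\mathrm{mod}\ 2)}}m_iq^{-i}.\tag{5.4}$$

This depends only on the label at level $k+1$. It gives

$$D_{k+1}=D_k-K\sum_{Jk<i\le J(k+1)}m_iq^{-i}+(a_{k+1}-a)^T\big[(z_{k+1}^0-z_k^0)-(z_{k+1}^1-z_k^1)\big].$$

The last term has modulus at most $\frac12\sqrt n\,q^{-A(k+1)}r_k\le\frac12Kq^{-J(k+1)}$. With (5.3), this proves the bound on $D_{k+1}$ in (5.2) and completes the recursion.

Formula (5.4) also gives $V_{k+1}^\iota-V_k^\iota=O(q^{-Jk})$, uniformly in $a$. Since $D_k\to0$, both sides have the same limit $V(a)$, and

$$|V_k^\iota(a)-V(a)|\le C_1q^{-Jk}\tag{5.5}$$

with $C_1$ independent of $a$ and $k$.

*Step 4. The function.* Put $\Lambda_k=4nq^{-Ak}/r_{k+1}$ and $C_2=C_1+n+1$. Consider a label at level $k$, with affine function $P$ and reserved point $w$. Let its children have centres $z'$ and affine functions $P'$. We associate with it the function

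$$\chi\Big(\frac{x-w}{r_{k+1}}\Big)\Big(\frac{\Lambda_k}2\|x-w\|^2+C_2q^{-Jk}\Big)+\sum_{\text{children}}\chi\Big(\frac{x-z'}{r_{k+1}}\Big)\big(P'(x)-P(x)\big).$$

Let $\varphi_k$ be the sum of these functions over all labels at level $k$ on both sides.

The individual terms of $\varphi_k$ have disjoint supports. By (5.4), the derivatives of $\varphi_k$ of order $m=0,1,2$ are bounded by $Cr_k^{1+\nu-m}$, with $C$ independent of $k$. So $\varphi=\sum_k\varphi_k$ is $C^1$ with compact support. As $0<\nu<1$,

$$\|\nabla\varphi(x)-\nabla\varphi(x')\|\le C\sum_k\min\{r_k^\nu,\ r_k^{\nu-1}\|x-x'\|\}\le C'\|x-x'\|^\nu.$$

Let $f$ be the sum of $\varphi$ and a $C^\infty$ function that vanishes on $B(0,K+2)$ and equals $\|x\|^2$ for large $\|x\|$.

*Step 5. Local minimizers.* Fix $a\in[0,1)^n$. On $B(w_k^\iota,r_{k+1}/2)$, the cutoffs along the branch of $a$ up to level $k$ equal $1$, and so does the cutoff centred at $w_k^\iota$. All other cutoffs vanish there. The sum telescopes to

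$$f(x)=P_k^\iota(x)+\frac{\Lambda_k}2\|x-w_k^\iota\|^2+C_2q^{-Jk}.$$

Put $p=w_k^\iota+(a-a_k)/\Lambda_k$, so that $\|p-w_k^\iota\|\le r_{k+1}/4$. Near $p$,

$$f_a(x)=f_a(p)+\frac{\Lambda_k}2\|x-p\|^2,$$

where

$$f_a(p)=V_k^\iota(a)+(a_k-a)^T(p-z_k^\iota)+\frac{\Lambda_k}2\|p-w_k^\iota\|^2+C_2q^{-Jk}.$$

By (5.5) and the choice of $C_2$, this value exceeds $V(a)$. It tends to $V(a)$ as $k\to\infty$.

We can therefore select such minimizers $p_0,p_1,\dots$, alternately on sides $0$ and $1$, with strictly decreasing values $\phi_j=f_a(p_j)$. Near $p_j$ we have $f_a(x)=\phi_j+\frac{\lambda_j}2\|x-p_j\|^2$ for some $\lambda_j>0$.

*Step 6. The iterates.* Given numbers $\eta_j\in(0,\frac12]$, put

$$x_j=\sum_{i\ge j}(-1)^{i-j}\eta_j\cdots\eta_{i-1}(1+\eta_i)p_i,$$

where an empty product equals $1$. Then $\|x_j\|\le3(K+1)$ and $x_j-p_j=-\eta_j(x_{j+1}-p_j)$. In particular $\|x_j-p_j\|\le4(K+1)\eta_j$, whatever the other $\eta_i$ are.

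For small $\eta_j$, the point $x_j$ lies in the region where $f_a$ is the above quadratic. With $g_j=\nabla f_a(x_j)$ we then have

$$s_j=-t_jg_j,\qquad t_j=\frac{1+\eta_j}{\lambda_j\eta_j},\qquad\|s_j-(-1)^jKe_1\|\le2.$$

Choose the $\eta_j$ successively so small that, in addition,

$$f_a(x_{j+1})\le\frac{\phi_j+\phi_{j+1}}2,\qquad\frac{(K+2)^2}{t_j}\le\frac{\phi_j-\phi_{j+1}}2,\qquad t_{j+1}\ge\frac{2t_j}\sigma.$$

The first two inequalities give $f_a(x_j)-f_a(x_{j+1})\ge\|s_j\|^2/t_j=-g_j^Ts_j$, which implies (2.4). The third gives $\|g_{j+1}\|\le\sigma\|g_j\|$, which implies (2.5) for $d_j=-g_j$.

Finally, $s_j$ and $s_{j+1}$ are nearly opposite, so

$$|g_{j+1}^Tg_j|\ge\tfrac12\|g_{j+1}\|\,\|g_j\|\ge\tfrac12G_{j+1}.$$

Thus (3.1) holds at every step, and $\{x_j\}$ is an HHSFR sequence. It alternates between the disjoint balls $B(0,1)$ and $B(Ke_1,1)$. $\blacksquare$

Every step of this example is a restart, so it applies to any formula for $\beta_k$. Theorems 4.2 and 5.1 do not decide the case $\nu=1-\frac1{2n}$.

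The second example shows that the exceptional set in Theorem 4.2 is needed even for smooth functions. It also shows that $\liminf$ cannot be replaced by $\lim$ under the hypotheses of [7].

**Theorem 5.2.** *For all $0<\delta<\sigma<1$ there are $f\in C^\infty(\mathbb R^2)$, with Lipschitz gradient and bounded level sets, and an HHSFR sequence on $f$ with $\limsup_k\|g_k\|=1$.*

**Proof.** For $j\ge1$ put $h_j=(\sigma^2/2)^j$, $\varepsilon_j=h_j/20$ and $\omega_j=(-1)^j$. The iterates will be $X_1,Y_1,R_1,X_2,Y_2,R_2,\dots$, with the following data.

| Point | Value | Gradient |
|---|---|---|
| $X_j=\big(-\omega_j(2+\frac1{2j}),\ h_j\big)$ | $h_j+3\varepsilon_j$ | $-\omega_j\varepsilon_je_1$ |
| $Y_j=(0,\ h_j)$ | $h_j$ | $e_2$ |
| $R_j=\big(\omega_j(3+\frac1j),\ h_j-(3+\frac1j)\varepsilon_j\big)$ | $h_j-4\varepsilon_j$ | $\frac12\sigma\varepsilon_jv_j$ |

Here $v_j$ is the unit vector along $R_j-X_{j+1}$. The latter vector has length less than $2$. Its first coordinate has modulus greater than $1$, and its second coordinate is at least $0.3h_j$.

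Start from a $C^\infty$ function that equals the second coordinate near $\{0\}\times[0,\frac12]$, vanishes on $([-5,-1]\cup[1,5])\times[-1,1]$, and equals $\|x\|^2$ for large $\|x\|$. At each point $z\in\{X_j,R_j\}$, add the affine function with the prescribed value and gradient, multiplied by $\chi(10j^2(x-z))$.

These terms have disjoint supports inside the two rectangles. Their derivatives of order $m$ are $O(h_jj^{2m})$, which is summable in $j$. So the resulting function $f$ is $C^\infty$, takes the prescribed data, and has a Lipschitz gradient and bounded level sets. It remains to check one cycle.

*From $X_j$ to $Y_j$.* This is a steepest descent step with $-g^Ts\le2.5\varepsilon_j$ and decrease $3\varepsilon_j$. The new gradient is orthogonal to the old one. So (2.4) and (2.5) hold, and (3.1) fails. Both parameters (1.3) equal $\varepsilon_j^{-2}$, and the new direction is $d=-e_2+\omega_j\varepsilon_j^{-1}e_1$.

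*From $Y_j$ to $R_j$.* Here $g^Td=-1$, the step size is $(3+\frac1j)\varepsilon_j$, and the decrease is $4\varepsilon_j$. Also $\|\nabla f(R_j)\|\,\|d\|\le\sigma$. So both Wolfe conditions hold. The test (3.1) holds because

$$|e_2^T\nabla f(R_j)|\ge0.15h_j\|\nabla f(R_j)\|\ge0.2\|\nabla f(R_j)\|^2.$$

*From $R_j$ to $X_{j+1}$.* This is a steepest descent step with $-g^Ts\le0.05h_j$ and decrease $0.8h_j-1.15h_{j+1}\ge0.2h_j$. The new gradient is $\sigma$ times as long as the old one, which gives (2.5). The cosine of the angle between them has modulus at least $\frac12$, which gives (3.1). So the next cycle again begins with a steepest descent step.

The gradients at $X_j$ and $R_j$ tend to zero, while $\nabla f(Y_j)=e_2$ for all $j$. $\blacksquare$
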